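\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}

\title{Sparse Deviations Make Compressed Sensing Hard for\\ Linear Generative Models, Assuming Continuous LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhar, Grover and Ermon showed that $O((k+l)\log n)$ Gaussian measurements suffice to recover an $n$-dimensional signal that differs in $l$ entries from the output of a generative model with $k$ latent variables, if the Lipschitz constant and latent radius are polynomial in $n$. Their decoder is not efficient. We prove conditional lower bounds showing that it cannot be made efficient, even for a \emph{linear} generator, where recovery without deviations is least squares. If Continuous Learning with Errors in dimension $N$ requires time $2^{\Omega(N)}$, then no polynomial-time algorithm attains small constant error from $(\poly(k)+l)\,n^{o(1)}$ measurements. This holds for adaptive, noiseless measurements of signals within a negligible distance of the model. Hardness $2^{N^{0.51}}$ already excludes every polylogarithmic overhead. For noise-tolerant decoders with Gaussian measurements, the exponential assumption gives a polynomial gap for an ordinary generator, namely multivariate polynomials evaluated at random points. Finally, the planted sparse vector conjecture gives an explicit exponent: $O((k+l)\log n+(kl)^{2/3-\varepsilon})$ measurements do not suffice in polynomial time.
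\end{abstract}

\section{Introduction}

Compressed sensing saves measurements by exploiting prior knowledge about a signal $x\in\R^n$. The savings are useful when the signal can also be reconstructed quickly. For $l$-sparse signals the two goals are compatible, since linear programming succeeds with $O(l\log(n/l))$ random measurements \citep{candes2005}.

A generative model $G:\R^k\to\R^n$ supplies a different kind of prior, under which the number of measurements scales with the latent dimension $k$ \citep{bora2017}. The Sparse-Gen framework of \citet{dhar2018} combines the two priors by considering signals $G(z)+\nu$ with $\nu$ an $l$-sparse vector. Its main theorem says that their costs add, so that roughly $k+l$ measurements suffice up to logarithmic factors.

That theorem concerns an ideal decoder. The evident obstacle to implementing it is the non-convexity of $G$, and this obstacle is absent when $G(z)=Wz$ is linear. In that case least squares handles the generative prior, linear programming handles the sparse prior, and the Sparse-Gen objective is convex. One might therefore expect the additive rate to be attainable in polynomial time, at least for linear models.

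We show that it is not, assuming that the Continuous Learning with Errors (CLWE) problem of \citet{bruna2021} is sufficiently hard. Under exponential hardness, every polynomial-time algorithm needs polynomially more measurements than the ideal decoder on some instances (Theorem~\ref{thm:main}). Charging an arbitrary polynomial in $k$ does not restore an additive bound that is nearly linear in $l$. The algorithm may design its measurements after seeing $G$, choose them adaptively, and return any approximation of $x$ without identifying $z$ or $\nu$.

Over a finite field, a statement of this kind would follow from the hardness of decoding random linear codes. Over the reals, random linear codes are decoded by linear programming \citep{candes2005}, so a different construction is needed. We turn any bounded signal into a linear generator that fits it up to a sparse deviation and a negligible error, but computationally reveals nothing about it. The rows of the generator are encryptions of the entries of the signal. The latent vector is a linearized decryption key, and the deviation repairs the rare decryption failures.

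Two further results complement this construction. Under the same exponential assumption, noise-tolerant decoding of Gaussian measurements has a polynomial gap even for a generator with nothing planted in it (Theorem~\ref{thm:poly}). Under the planted sparse vector conjecture, the gap has an explicit exponent: when $k$ and $l$ are comparable, efficient algorithms need $k^{4/3-\varepsilon}$ measurements in the worst case (Theorem~\ref{thm:psv}).

\section{Preliminaries}

We first recall the model and its guarantee, and then state the recovery task and the hardness assumptions.

\textbf{Sparse deviations.} Let $B^k(R)$ be the Euclidean ball of radius $R$ in $\R^k$. For $G:B^k(R)\to\R^n$, write
\[
S_{l,G}=\{G(z)+\nu: z\in B^k(R),\ \|\nu\|_0\le l\},\qquad
\sigma_{l,G}(x)=\inf_{x'\in S_{l,G}}\|x-x'\|_1 .
\]
A Gaussian measurement matrix $A\in\R^{m\times n}$ has independent $\cN(0,1/m)$ entries.

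\begin{fact}[\citealp{dhar2018}, Theorem 1 with $\alpha=1/2$]\label{fact:dge}
Let $G:B^k(R)\to\R^n$ be $L$-Lipschitz, and fix $\delta>0$ and $\epsilon_{\max}\ge0$. For a Gaussian matrix with a suitable number $m=O(k\log(LR/\delta)+l\log(en/l))$ of rows, with probability $1-e^{-\Omega(m)}$ there is a decoder $\Delta$ such that
\[
\|x-\Delta(Ax+\epsilon)\|_2\le 8(2l)^{-1/2}\sigma_{l,G}(x)+4\epsilon_{\max}+2\delta
\]
for all $x\in\R^n$ and all $\|\epsilon\|_2\le\epsilon_{\max}$.
\end{fact}

\subsection{Recovery algorithms}

From now on $1\le k,l\le n$, and $G(z)=Wz$ on $B^k(n^4)$ for a matrix $W\in\R^{n\times k}$. Our main lower bound applies to a task that asks for much less than Fact~\ref{fact:dge} provides.

\begin{definition}
An instance $(W,l,x)$ is \emph{admissible} if $\|W\|_2\le n^4$, $\|x\|_2\le2$ and $\sigma_{l,G}(x)\le n^{-\ln n}$. It is \emph{exact} if, in addition, $x\in S_{l,G}$.
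\end{definition}

\begin{definition}\label{def:sensing}
A \emph{sensing algorithm} receives $W$ and $l$, adaptively chooses vectors $g\in\R^n$, observes $\langle g,x\rangle$ for each, and outputs $\hat x\in\R^n$. It \emph{succeeds with $m(n,k,l)$ measurements} if, for all large $n$ and on every admissible instance, it makes at most $m$ measurements and $\|\hat x-x\|_2\le1/2$ with probability at least $2/3$.
\end{definition}

If computation is ignored, Fact~\ref{fact:dge} with $\delta=1/8$ accomplishes this task with $O((k+l)\log n)$ measurements.

\textbf{Model of computation.} Algorithms are randomized Turing machines. They read a real input by requesting an approximation within $2^{-p}$ at cost $p$, and must be correct for any valid approximations. Our reductions answer these requests by randomized rounding of the exact value. Outside events of exponentially small probability, they evaluate only explicit maps with Lipschitz constant $2^{\poly(n)}$. Polynomially many extra bits therefore simulate the answers with negligible error in total variation, and we argue with exact reals throughout.

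\subsection{Hardness assumptions}

\textbf{Continuous LWE.} We write the labels of CLWE as angles.

\begin{definition}\label{def:clwe}
Let $s$ be uniform on the sphere of radius $6\sqrt N$ in $\R^N$. A \emph{CLWE sample} with secret $s$ is a pair $(a,b)$ with
\[
a\sim\cN(0,I_N),\qquad b=\langle a,s\rangle+\xi/N \bmod 2\pi,
\]
where $\xi\sim\cN(0,1)$ is independent of $a$. In a \emph{null sample}, $b$ is instead uniform on $[0,2\pi)$ and independent of $a$. We say that CLWE is \emph{$T(N)$-hard} if no algorithm with running time $T(N)$, drawing as many samples as its time allows, distinguishes CLWE samples with a common secret from null samples with advantage $1/2$ for all large $N$.
\end{definition}

In the notation of \citet{bruna2021}, the parameters are $\gamma=6\sqrt{N/(2\pi)}>2\sqrt N$ and $\beta=1/(\sqrt{2\pi}N)$. In this range they give a polynomial-time quantum reduction to CLWE from worst-case lattice problems in dimension $N$ with polynomial approximation factors. That reduction motivates our assumptions but is not used in the proofs. We assume either $2^{\kappa N}$-hardness for some $\kappa>0$, or the weaker $2^{N^\theta}$-hardness for some $\theta>1/2$.

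\textbf{Planted sparse vectors.} Theorem~\ref{thm:psv} instead uses a detection problem for which \citet{mao2021} prove a lower bound against low-degree polynomials.

\begin{conjecture}\label{conj:psv}
Fix rationals $\lambda,\mu\in(0,1)$ with $\lambda+\mu>3/2$, and let $k=\lfloor n^\mu\rfloor$ and $\rho=n^{\lambda-1}$. Let $v\in\R^n$ have independent entries, each drawn from $\cN(0,1/(\rho n))$ with probability $\rho$ and zero otherwise. Independently, let $g_1,\dots,g_k\sim\cN(0,I_n/n)$ and let $Q$ be a uniformly random orthogonal matrix of order $k+1$. No polynomial-time test distinguishes $Y=[v\ g_1\cdots g_k]\,Q$ from a matrix of independent $\cN(0,1/n)$ entries with error probability $o(1)$.
\end{conjecture}

\section{Hiding a signal in a linear generator}\label{sec:construction}

A CLWE sample hides a number $r\in[-1/2,1/2]$ in the shifted phase $\phi=b+\arccos r$. The holder of the secret computes $u=\langle a,s\rangle$ and recovers $r$ approximately as $\cos(\phi-u)$. This decryption rule is neither linear in the secret nor accurate enough for our purpose. We address the two issues in turn.

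\textbf{Linearizing decryption.} We replace $\cos(\phi-u)$ by its Taylor polynomial in $u$,
\[
P(\phi,u)=\sum_{p=0}^t\cos(\phi-p\pi/2)\,\frac{u^p}{p!}.
\]
This is a linear function of the monomials of degree at most $t$ in $s$. Using multi-indices $\alpha\in\mathbb{Z}_{\ge0}^N$, we collect the monomials in the feature map
\[
\psi(a)=\big(a^\alpha/\sqrt{\alpha!}\big)_{|\alpha|\le t}\in\R^K,\qquad K=\binom{N+t}{t}.
\]
The approximation is good when $|u|\le t/6$. Since $u$ has standard deviation $6\sqrt N$, this fails with probability $e^{-\Omega(t^2/N)}$. If $t$ is a small multiple of $N$, then $K$ is far below the assumed cost of solving CLWE, while the failure probability is an inverse power of $K$.

\textbf{Encrypting the residual.} The CLWE noise leaves an error of order $1/N$ in every entry. This error is dense, so a sparse deviation cannot absorb it. We remove it by doubling it, encrypting it under a fresh secret, and repeating. The decryptions are added together, so each further bit of accuracy costs only $K$ more latent variables.

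\textbf{The construction.} Fix an integer $q\ge1$ and a constant $\theta_0>1/2$. Let $t=t(N)$ be an efficiently computable integer with $N^{\theta_0}\le t\le N$, and set
\begin{equation}\label{eq:params}
J=N^3,\qquad k=JK,\qquad l=k^q,\qquad h=\Big\lfloor\frac{t^2}{2000N}\Big\rfloor,\qquad n=2^h\,l .
\end{equation}
Since $K\le(2eN/t)^t$ and $h\le t/2000$, for large $N$ we have
\begin{equation}\label{eq:size}
\ln n\le 2q\,t\ln(2eN/t)=O(N).
\end{equation}
Let $\clip$ be the projection of $\R$ onto $[-1/2,1/2]$. Given $x\in\R^n$, put $r_{i0}=\clip(x_i)$. In round $j=0,\dots,J-1$, draw a fresh secret $s_j$ and $n$ fresh CLWE samples $(a_{ij},b_{ij})$ with that secret. For $i=1,\dots,n$, set
\begin{equation}\label{eq:round}
\phi_{ij}=b_{ij}+\arccos r_{ij}\bmod2\pi,\qquad
r_{i,j+1}=\clip\big(2r_{ij}-2P(\phi_{ij},\langle a_{ij},s_j\rangle)\big).
\end{equation}
The generator has one column for each pair $(j,\alpha)$, with entries
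\begin{equation}\label{eq:W}
W_{i,(j,\alpha)}=\cos(\phi_{ij}-|\alpha|\pi/2)\,\psi_\alpha(a_{ij}).
\end{equation}
We denote this random matrix by $W(x)$. We denote by $W_{\mathrm{null}}$ the matrix~\eqref{eq:W} when all pairs $(a_{ij},\phi_{ij})$ are independent null samples.

\section{Theoretical Analysis}

All proofs appear in Appendix~\ref{app}. The main theorem rests on three lemmas, of which the first two use the parameters~\eqref{eq:params}. We begin by showing that the generator fits the signal, although $k$ and $l$ are both at most $2^{-h}n$.

\begin{lemma}\label{lem:fit}
Let $x\in[-1/2,1/2]^n$ with $\|x\|_2\le2$. Then $(W(x),l,x)$ is admissible with probability $1-o(1)$ as $N\to\infty$, uniformly in $x$.
\end{lemma}

The next lemma says that an efficient observer cannot notice this fit unless CLWE is easy, even if the observer sees the entire signal.

\begin{lemma}\label{lem:hide}
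Let $x\sim\cN(0,I_n/n)$, and let $W_{\mathrm{null}}$ be independent of $x$. Suppose that a test with running time $T$ satisfies
\[
\Pr[\text{it accepts }(W(x),x)]-\Pr[\text{it accepts }(W_{\mathrm{null}},x)]\ge1/2
\]
for all large $N$. Then CLWE samples can be distinguished from null samples with advantage $1-o(1)$ in time $(Tn)^{O(1)}$.
\end{lemma}

A successful sensing algorithm would provide such a test, because a generator that is independent of the signal is of no help in sensing it.

\begin{lemma}\label{lem:null}
Let $x\sim\cN(0,I_n/n)$ be independent of $W$. For any sensing algorithm that makes at most $n/2$ measurements, whatever its running time, $\Pr[\|\hat x-x\|_2\le0.51]\le e^{-n/100}$.
\end{lemma}

Combining the lemmas and choosing the degree $t$ gives our main result.

\begin{theorem}\label{thm:main}
Fix integers $q,C\ge1$.
\begin{enumerate}
\item[(a)] Suppose that CLWE is $2^{\kappa N}$-hard for some $\kappa>0$. Then there is $c=c(\kappa,q,C)>0$ such that no sensing algorithm with running time $n^C$ succeeds with $(k^q+l)\,n^c$ measurements.
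\item[(b)] Suppose that CLWE is $2^{N^\theta}$-hard for some $\theta\in(1/2,1)$, and let $0<\eta<2-1/\theta$. Then no sensing algorithm with running time $n^C$ succeeds with $(k^q+l)\exp((\ln n)^\eta)$ measurements.
\end{enumerate}
\end{theorem}

On the instances behind part (a), the ideal decoder uses $n^{1-\Omega(1)}$ measurements, while algorithms with running time $n^C$ fail with $n/2$. Under either assumption, Fact~\ref{fact:dge} has no polynomial-time version with a polylogarithmic loss in measurements. In particular, the theorem covers the convex Sparse-Gen program for a linear generator, with any efficiently computable change of basis.

The generator $W(x)$ is tailored to the signal. If the decoder must tolerate measurement noise, as in Fact~\ref{fact:dge}, then ordinary polynomial features are already hard.

\begin{theorem}\label{thm:poly}
Suppose that CLWE is $2^{\kappa N}$-hard for some $\kappa>0$, and fix $C\ge1$ and $\epsilon_0\in(0,1/4]$. There are $\tau,c>0$ and a sequence $n=n(N)$ with the following properties. For $t=\lceil\tau N\rceil$ and $k=l=\binom{N+t}{t}$, we have $n\ge k^{1+c}$ for large $N$. Let $W$ have rows $\psi(a_1),\dots,\psi(a_n)$ for independent $a_i\sim\cN(0,I_N)$, and let $A$ be an independent Gaussian matrix. No decoder $\Delta$ that runs in time $n^C$, requests $m\le n/2$ rows and is given $(W,A)$ satisfies
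\[
\|x-\Delta(Ax+\epsilon)\|_2\le1/4\qquad\text{for all }x\in S_{l,G}\text{ with }\|x\|_2\le2\text{ and all }\|\epsilon\|_2\le\epsilon_0
\]
with probability at least $2/3$ over $W$, $A$ and its coins, for all large $N$.
\end{theorem}

For comparison, Fact~\ref{fact:dge} with $\delta=1/16$ gives this guarantee for $\epsilon_0=1/32$ using $O(k\log n)$ rows.

The exponent $c$ in these two theorems shrinks as the permitted running time grows. Conjecture~\ref{conj:psv} yields, by a much shorter reduction, an exponent that is valid for all polynomial running times. It also applies to signals that lie exactly in the model.

\begin{theorem}\label{thm:psv}
Assume Conjecture~\ref{conj:psv}, and let $\lambda,\mu$ be as stated there. No polynomial-time sensing algorithm succeeds with $n/2$ measurements on all exact instances with $k=\lfloor n^\mu\rfloor$ and $l=\lceil2n^\lambda\rceil$. Consequently, for every $\varepsilon>0$, none succeeds on all exact instances with $O((k+l)\log n+(kl)^{2/3-\varepsilon})$ measurements.
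\end{theorem}

Finally, projecting out the range of $W$ turns sensing into sparse regression with a known covariance whose eigenvalues all equal one, apart from at most $k$ zeros.

\begin{corollary}\label{cor:slr}
Suppose that CLWE is $2^{\kappa N}$-hard for some $\kappa>0$, and fix $q\ge1$. A learner is given an orthogonal projection $\Sigma\in\R^{n\times n}$ of rank at least $n-k$ and samples $(X,\langle X,\nu\rangle+\xi)$, where $X\sim\cN(0,\Sigma)$ and $\xi\sim\cN(0,1)$ are independent. No polynomial-time learner using $(k^q+l)n^{o(1)}$ samples outputs $\hat\nu\in\R^n$ with $\|\Sigma(\hat\nu-\nu)\|_2^2\le1/5$ with probability at least $3/4$, for every such $\Sigma$ and every $l$-sparse $\nu$ with $\|\Sigma\nu\|_2\le3$.
\end{corollary}

\section{Related Work}

\citet{kamath2019} and \citet{liu2019} prove information-theoretic lower bounds for sensing with generative models. Bounds of that kind cannot exceed the rate in Fact~\ref{fact:dge}. Computational hardness is known for inverting neural generators \citep{keles2023} and for posterior sampling with diffusion models \citep{gupta2024}, but these results rely on the nonlinearity of the model. Finding the sparsest deviation of a given vector from a subspace is NP-hard \citep{arora1997}. This does not bound the number of measurements, since that problem remains hard when the whole signal is observed and our task is then trivial. Efficient recovery of sums of structured signals is possible under incoherence assumptions \citep{hegde2012}, which Fact~\ref{fact:dge} does not make. We are not aware of a published lower bound above the information-theoretic rate for linear generators with sparse deviations.

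The closest line of work concerns sparse regression when the covariance has $k$ outlying eigenvalues and is otherwise well conditioned. \citet{kelner2023} give an efficient algorithm whose sample bound contains the term $l^{O(l)}k$, and \citet{kelner2024} obtain $O((l^4+l^2k)\log n)$ for positive definite covariances. The latter paper and \citet{buhai2024} also give evidence that nearly $l^2$ samples can be necessary. In their hard instances the covariance encodes the solution and is withheld from the learner, whereas in Corollary~\ref{cor:slr} the learner knows it. Their device of predicting one column of a planted matrix from the others is the one we use for Theorem~\ref{thm:psv}. \citet{gupte2024} derive hardness of sparse regression from lattice problems for other families of designs.

Our construction borrows several ideas. Encrypting by shifting a noisy inner product is due to \citet{regev2009}, and \citet{song2021} apply a cosine to CLWE labels to show that periodic neurons are hard to learn. Replacing a hard function by a polynomial on typical inputs underlies the lower bounds for learning halfspaces of \citet{daniely2016}, \citet{diakonikolas2022} and \citet{tiegel2023}. It also underlies the low-rank plus sparse decomposition of the Hadamard matrix by \citet{alman2017}. Repeatedly transmitting a rescaled error goes back to \citet{schalkwijk1966}, and \citet{kim2020} chains LWE samples to construct pseudorandom functions. Our contribution is to place a chain of ciphertexts in the generator itself. This hides an arbitrary bounded signal with negligible model error, which is what permits a bound against adaptive, noiseless measurements.

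\section{Conclusion and Future Work}

The measurement costs of a linear prior and a sparse prior add when computation is free. Under the stated assumptions they do not add for efficient algorithms, although each prior is easy to use alone. An efficient version of the Sparse-Gen guarantee must therefore use more measurements or restrict the instances. Our instances allow $G(z)$ and $\nu$ to be polynomially larger than their sum, as Fact~\ref{fact:dge} does, and our results do not address generators for which such cancellation is impossible.

We have not determined the optimal number of measurements in polynomial time. It would be interesting to know whether the exponent $2/3$ in Theorem~\ref{thm:psv} is sharp for linear generators, and whether a lattice assumption can give an exponent that is independent of the running time.

\appendix
\section{Proofs of theoretical results}\label{app}

\subsection{Lemma~\ref{lem:fit}}

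We first record some elementary estimates, in a form that also serves for Theorem~\ref{thm:poly}.

\begin{lemma}\label{lem:taylor}
Let $1\le t\le N$, $D\ge1$, $\|s\|_2=6\sqrt N$ and $a\sim\cN(0,I_N)$.
\begin{enumerate}
\item[(i)] For $p\le t$ and $v,w\in\R^N$, we have $\sum_{|\alpha|=p}\psi_\alpha(v)\psi_\alpha(w)=\langle v,w\rangle^p/p!$.
\item[(ii)] $K\ge(1+N/t)^t\ge2^t$, \ $\E\|\psi(a)\|_2^2\le2^tK$, \ and \ $\|\psi(Ds)\|_2^2\le(36D^2)^tK$.
\item[(iii)] If $f:\R\to\R$ satisfies $|f^{(t+1)}|\le MD^{t+1}$, then its Taylor polynomial of degree $t$ at $0$ is within $M2^{-t-1}$ of $f(u)$ for all $|u|\le t/(6D)$.
\item[(iv)] $\Pr[|\langle a,s\rangle|>t/(6D)]\le2\exp(-t^2/(2592D^2N))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the multinomial theorem. In (ii), the first bound follows from $K=\prod_{i=1}^t(1+N/i)$. The second follows from $\E a_1^{2p}=(2p-1)!!\le2^pp!$, which gives $\E\psi_\alpha(a)^2\le2^{|\alpha|}$. For the third, part (i) gives
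\[
\|\psi(Ds)\|_2^2=\sum_{p=0}^t\frac{(36D^2N)^p}{p!}\le(36D^2)^t\sum_{p=0}^t\binom{N+p-1}{p}=(36D^2)^tK .
\]
In (iii), the remainder is at most $M|Du|^{t+1}/(t+1)!\le M(e/6)^{t+1}$. Part (iv) is the Gaussian tail bound for $\langle a,s\rangle\sim\cN(0,36N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Write $W=W(x)$ and $u_{ij}=\langle a_{ij},s_j\rangle$, and let $\xi_{ij}$ be the noise variable in $b_{ij}$. Define the latent vector by $z_{(j,\alpha)}=2^{-j}\psi_\alpha(s_j)$. By Lemma~\ref{lem:taylor}(i),
\begin{equation}\label{eq:Wz}
(Wz)_i=\sum_{j=0}^{J-1}2^{-j}P(\phi_{ij},u_{ij}).
\end{equation}
By Lemma~\ref{lem:taylor}(ii), $\|z\|_2^2\le2\cdot36^tK\le2K^7\le n^8$, so $z\in B^k(n^4)$. Also $\E\|W\|_F^2\le nJ2^tK\le n^3$, so $\|W\|_2\le n^4$ with probability $1-o(1)$.

Call a coordinate $i$ \emph{good} if $|u_{ij}|\le t/6$ and $|\xi_{ij}|\le N/8$ for every $j$, and \emph{bad} otherwise. By Lemma~\ref{lem:taylor}(iv) and $t\le N$, a coordinate is bad with probability at most
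\[
2Je^{-t^2/(2592N)}+2Je^{-N^2/128}\le4Je^{-t^2/(2592N)} .
\]
Since $n=2^hl\le l\,e^{t^2/(2880N)}$ and $t^2/N\ge N^{2\theta_0-1}$, the expected number of bad coordinates is at most
\[
4N^3\,l\,\exp\Big(-\frac{t^2}{N}\Big(\frac1{2592}-\frac1{2880}\Big)\Big)=o(l).
\]
By Markov's inequality, there are at most $l$ of them with probability $1-o(1)$. None of these bounds depends on $x$.

Now let $i$ be good. In every round,
\[
|\cos(\phi_{ij}-u_{ij})-r_{ij}|=|\cos(\arccos r_{ij}+\xi_{ij}/N)-r_{ij}|\le1/8 .
\]
Lemma~\ref{lem:taylor}(iii) with $M=D=1$ gives $|P(\phi_{ij},u_{ij})-\cos(\phi_{ij}-u_{ij})|\le2^{-t-1}\le1/8$. Hence $|r_{ij}-P(\phi_{ij},u_{ij})|\le1/4$, so the clipping in~\eqref{eq:round} has no effect and
\[
r_{ij}=P(\phi_{ij},u_{ij})+\tfrac12r_{i,j+1}.
\]
Starting from $r_{i0}=x_i$ and using~\eqref{eq:Wz}, we obtain $x_i=(Wz)_i+2^{-J}r_{iJ}$.

Let $\nu$ equal $x-Wz$ on the bad coordinates and zero elsewhere. With probability $1-o(1)$ it is $l$-sparse, and then
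\[
\sigma_{l,G}(x)\le\|x-Wz-\nu\|_1\le n2^{-N^3}\le n^{-\ln n}
\]
for large $N$, because $\ln n=O(N)$ by~\eqref{eq:size}.
\end{proof}

\subsection{Lemma~\ref{lem:hide}}

\begin{proof}
We use a hybrid argument. It applies because the message in round $j$ depends only on $x$ and on earlier rounds.

For $0\le j\le J$, define a distribution $H_j$ on pairs $(W,x)$ as follows. Draw $x\sim\cN(0,I_n/n)$ and carry out rounds $0,\dots,j-1$ according to~\eqref{eq:round}. In the remaining rounds, let the pairs $(a,\phi)$ be independent null samples. Form $W$ by~\eqref{eq:W}. Then $H_0$ is the law of $(W_{\mathrm{null}},x)$ and $H_J$ is the law of $(W(x),x)$. If $p_j$ is the acceptance probability under $H_j$, we have $p_J-p_0\ge1/2$.

Given $n$ challenge samples $(a_i,b_i)$, choose $j$ uniformly from $\{0,\dots,J-1\}$. Draw $x$ and carry out rounds $0,\dots,j-1$ with secrets and samples of our own. This determines every $r_{ij}$. In round $j$, use $a_{ij}=a_i$ and $\phi_{ij}=b_i+\arccos r_{ij}\bmod2\pi$. Fill the later rounds with null samples, form $W$, and run the test. The residuals $r_{i,j+1}$, which would depend on the challenge secret, are never needed.

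If the challenge consists of CLWE samples, the input to the test has law $H_{j+1}$. If it consists of null samples, then conditionally on $x$ and the earlier rounds, the pairs $(a_{ij},\phi_{ij})$ are independent null samples. The input then has law $H_j$. The acceptance probabilities in the two cases thus differ by
\[
\frac1J\sum_{j=0}^{J-1}(p_{j+1}-p_j)\ge\frac1{2J}.
\]

To amplify this gap, take $J^3$ batches of $n$ challenge samples. In each batch, replace every $a_i$ by $Ua_i$, where $U$ is a fresh uniformly random orthogonal matrix. Null samples remain null, and CLWE samples with secret $s$ become CLWE samples with secret $Us$. The batches therefore have independent uniform secrets. Run the procedure above on each batch, and also on $J^3$ null batches that we generate ourselves. Answer ``CLWE'' if the first acceptance frequency exceeds the second by at least $1/(4J)$. By Hoeffding's inequality, the error probability is $e^{-\Omega(J)}$. Since $J,k\le n$, the total time is $(Tn)^{O(1)}$.
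\end{proof}

\subsection{Lemma~\ref{lem:null}}

\begin{proof}
Condition on $W$ and on the coins of the algorithm. By orthogonalizing each measurement vector against the earlier ones, and adding measurements if necessary, we may assume that there are exactly $\lfloor n/2\rfloor$ of them and that they are orthonormal. Each is determined by the earlier answers. By induction, conditionally on the answers so far, the component of $x$ orthogonal to the measured directions is a centered Gaussian with variance $1/n$ in each remaining direction.

At the end there remain $d\ge n/2$ directions, and $\hat x$ is determined by the answers. Conditionally on the answers, we therefore have $n\|x-\hat x\|_2^2\ge\|g-w\|_2^2$ with $g\sim\cN(0,I_d)$ and a fixed $w\in\R^d$. Since $\E e^{-\|g-w\|_2^2}=3^{-d/2}e^{-\|w\|_2^2/3}\le3^{-n/4}$, Markov's inequality gives
\[
\Pr[\|x-\hat x\|_2\le0.51]\le e^{0.2601n}\,3^{-n/4}\le e^{-n/100}.\qedhere
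\]
\end{proof}

In the remaining proofs, the \emph{recovery test} for an algorithm takes a pair $(W,x)$ and runs the algorithm, answering its measurements from $x$. The test rejects if the algorithm exceeds its time bound or asks for more than $n/2$ measurements. Otherwise it computes $\|\hat x-x\|_2$ to within $0.001$ and accepts if the result is below $0.505$. It thus accepts every output with error at most $1/2$. By Lemma~\ref{lem:null}, it accepts with probability at most $e^{-n/100}$ when $x\sim\cN(0,I_n/n)$ is independent of $W$.

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
Suppose that an algorithm with running time $n^C$ succeeds with a number of measurements that is at most $n/2$ at the parameters~\eqref{eq:params}, for all large $N$. A vector $x\sim\cN(0,I_n/n)$ satisfies $\|x\|_\infty\le1/2$ and $\|x\|_2\le2$ with probability $1-o(1)$. By Lemma~\ref{lem:fit}, the recovery test accepts $(W(x),x)$ with probability at least $2/3-o(1)$. It accepts $(W_{\mathrm{null}},x)$ with probability $o(1)$. By Lemma~\ref{lem:hide} and~\eqref{eq:size}, CLWE can then be distinguished from null in time
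\begin{equation}\label{eq:time}
\exp\big(C'\,t\ln(2eN/t)\big),
\end{equation}
where $C'$ depends only on $C$ and $q$. It remains to choose $t$.

(a) Choose a rational $\tau\in(0,1)$ so small that $C'\tau\ln(2e/\tau)<\kappa\ln2$, and let $t=\lceil\tau N\rceil$. Then~\eqref{eq:time} is below $2^{\kappa N}$ for large $N$. Here $h=\Omega(N)$ and $\ln n=O(N)$, so there is $c=c(\kappa,q,C)>0$ with $2^h\ge n^{2c}$ for large $N$. Consequently,
\[
(k^q+l)\,n^c=2\cdot2^{-h}n^{1+c}\le2n^{1-c}\le n/2 .
\]
An algorithm as in (a) would therefore contradict $2^{\kappa N}$-hardness.

(b) Choose a rational $\theta_0\in(1/2,\theta)$ with $\eta<2-1/\theta_0$, and let $t=\lceil N^{\theta_0}\rceil$. Then~\eqref{eq:time} is $2^{o(N^\theta)}$. Here $h=\Omega(N^{2\theta_0-1})$ and $\ln n=O(N^{\theta_0}\ln N)$. Since $\eta\theta_0<2\theta_0-1$, we have $(\ln n)^\eta=o(h)$, and so
\[
(k^q+l)\exp((\ln n)^\eta)=2n\cdot2^{-h+o(h)}\le n/2
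\]
for large $N$. An algorithm as in (b) would contradict $2^{N^\theta}$-hardness.
\end{proof}

\subsection{Theorem~\ref{thm:poly}}

\begin{proof}
Let $\Phi$ be the standard normal distribution function, and put $F(b)=\Phi^{-1}(b/(2\pi))$ for $b\in(0,2\pi)$. For uniform $b$, the variable $F(b)$ is standard normal. In particular $F$ is square integrable, so there is a real trigonometric polynomial $f$, of some degree $D\ge1$, with
\[
\E(F(b)-f(b))^2\le\epsilon_1^2\quad\text{for uniform }b,\qquad\text{where }\epsilon_1=\epsilon_0/100 .
\]
If $M$ is the sum of the absolute values of its Fourier coefficients, then $|f^{(p)}|\le MD^p$ for all $p\ge0$. Both $M$ and $D$ depend only on $\epsilon_0$.

Let $\tau\le1/(40D^2)$ be a positive rational, to be fixed below. Set $h=\lfloor t^2/(2000D^2N)\rfloor$ and $n=2^hk$. Since $h=\Omega(N)$ and $k\le4^N$, we have $n\ge k^{1+c}$ for some $c>0$ and all large $N$. Also $\ln n\le2t\ln(2eN/t)$.

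Suppose that a decoder as in the statement exists. Given $n$ challenge samples $(a_i,b_i)$, let $W$ have rows $\psi(a_i)$ and put $x_i=F(b_i)/\sqrt n$. Run the recovery test for the algorithm that draws $A$ and outputs $\Delta(Ax)$. For null samples, $x\sim\cN(0,I_n/n)$ is independent of $W$, so the test accepts with probability $o(1)$.

Now let the samples be CLWE samples with secret $s$. We find a model signal $x'$ close to $x$. Write $u_i=\langle a_i,s\rangle$, and let $f_t$ be the Taylor polynomial of $f$ of degree $t$ at $0$. Define $z_\alpha=f^{(|\alpha|)}(0)\,\psi_\alpha(s)/\sqrt n$. By Lemma~\ref{lem:taylor}(i), $(Wz)_i=f_t(u_i)/\sqrt n$. By Lemma~\ref{lem:taylor}(ii) and the bound on $\tau$, for large $N$ we have $(36D^2)^t\le k$, and hence
\[
\|z\|_2^2\le M^2\|\psi(Ds)\|_2^2/n\le M^2k^2/n\le n^8 .
\]
Let $I=\{i:|u_i|>t/(6D)\}$. By Lemma~\ref{lem:taylor}(iv),
\[
\E|I|\le2k\exp\Big(-\frac{t^2}{D^2N}\Big(\frac1{2592}-\frac1{2880}\Big)\Big)=o(l).
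\]
Let $x'$ agree with $x$ on $I$ and with $Wz$ elsewhere. Then $x'\in S_{l,G}$ with probability $1-o(1)$.

The $b_i$ are independent wrapped normal variables, with a variance $\omega^2\ge36N$ before wrapping. Their density is $\frac1{2\pi}(1+2\sum_{p\ge1}e^{-p^2\omega^2/2}\cos pb)$, which is at most twice the uniform density. For $i\notin I$,
\[
\sqrt n\,|x_i-x_i'|\le|F(b_i)-f(b_i)|+|f(b_i)-f(u_i)|+|f(u_i)-f_t(u_i)| .
\]
The middle term is at most $MD|\xi_i|/N$ because $f$ is $2\pi$-periodic. The last is at most $M2^{-t}$ by Lemma~\ref{lem:taylor}(iii). Therefore, for large $N$,
\[
\E\|x-x'\|_2^2\le3\big(2\epsilon_1^2+M^2D^2/N^2+M^24^{-t}\big)\le7\epsilon_1^2 .
\]
Since $A$ is independent of the samples, the same bound holds for $\E\|A(x-x')\|_2^2$. By Markov's inequality, both $\|x-x'\|_2$ and $\|A(x-x')\|_2$ are at most $\epsilon_0$, except with probability $0.0014$. Moreover, $\E F(b_i)^2\le2$ and $\E F(b_i)^4\le6$, so Chebyshev's inequality gives $\|x\|_2\le3/2$ with probability $1-o(1)$. On these events $\|x'\|_2\le2$.

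The pair $(W,A)$ has the law specified in the theorem, and $Ax=Ax'+A(x-x')$. The guarantee of the decoder, applied to $x'$, thus gives $\|\Delta(Ax)-x\|_2\le1/4+\epsilon_0\le1/2$ with probability at least $2/3-0.0014-o(1)$. The test has advantage greater than $1/2$ and runs in time $n^{O(C)}$. For sufficiently small $\tau$ this is below $2^{\kappa N}$, a contradiction.
\end{proof}

\subsection{Theorem~\ref{thm:psv}}

\begin{proof}
Suppose that such an algorithm exists. Split the challenge matrix as $Y=[x\ \ W]$, where $x$ is its first column. Run the recovery test $n$ times with independent coins, and answer ``planted'' if any run accepts. If $Y$ has independent Gaussian entries, this happens with probability at most $ne^{-n/100}$.

In the planted case, let $(w_0,w)\in\R\times\R^k$ be the first row of $Q$. It is a uniformly random unit vector, and $w_0x+Ww=v$. Thus
\[
x=W(-w/w_0)+v/w_0 .
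\]
We have $\Pr[|w_0|<1/n]=O(\sqrt k/n)=o(1)$, so with probability $1-o(1)$ the latent vector $-w/w_0$ has norm at most $n$. With probability $1-o(1)$ we also have $\|v\|_0\le l$ and $\|W\|_2\le\|Y\|_F\le n$. Finally, $x=w_0v+\sqrt{1-w_0^2}\,g$ with $g\sim\cN(0,I_n/n)$. By the Cauchy--Schwarz inequality, $\|x\|_2^2\le\|v\|_2^2+\|g\|_2^2$, and the right side tends to $2$ in probability.

Hence $(W,l,x)$ is an exact instance with probability $1-o(1)$. On such an instance, all $n$ runs reject with probability at most $3^{-n}$. This contradicts Conjecture~\ref{conj:psv}.

For the last claim, take $\lambda=\mu\in(3/4,1)$ with $2\lambda(2/3-\varepsilon)<1$. Then $(k+l)\log n+(kl)^{2/3-\varepsilon}=o(n)$.
\end{proof}

\subsection{Corollary~\ref{cor:slr}}

\begin{proof}
We convert a learner that uses $m$ samples into a sensing algorithm. An admissible signal can be written as $x=Wz+\nu+\zeta$ with $\|\nu\|_0\le l$ and $\|\zeta\|_2\le2n^{-\ln n}$. Let $\Sigma$ be the projection onto the orthogonal complement of the range of $W$. Then $\Sigma x=\Sigma\nu+\Sigma\zeta$, so $\|\Sigma\nu\|_2\le3$ for large $n$.

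Use $k$ measurements to find $(I-\Sigma)x$. Next draw $X_1,\dots,X_m\sim\cN(0,\Sigma)$, measure $\langle X_i,x\rangle=\langle X_i,\nu\rangle+\langle X_i,\zeta\rangle$, and add independent standard normal noise to each answer. The resulting data are within total variation distance $\sqrt m\,\|\zeta\|_2=o(1)$ of $m$ regression samples for $\nu$. Run the learner and output $\hat x=(I-\Sigma)x+\Sigma\hat\nu$. With probability at least $3/4-o(1)$,
\[
\|\hat x-x\|_2\le\|\Sigma(\hat\nu-\nu)\|_2+\|\zeta\|_2\le5^{-1/2}+o(1)<1/2 .
\]
This polynomial-time algorithm succeeds with $k+m=(k^q+l)n^{o(1)}$ measurements, contradicting Theorem~\ref{thm:main}(a).
\end{proof}

\end{document}
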